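# Stationary Fluctuations of Momentum SGD Beyond Quadratic Losses: Optimal Error Bounds and a Sharp 3/2 Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Ziyin and Ueda found the stationary state of stochastic gradient descent (SGD) with learning rate $\lambda$ and momentum $\mu$ in a quadratic loss. We extend their theorem to every continuously differentiable loss, without assuming convexity or a small learning rate. The errors of their covariance formula and of their Gaussian law are bounded through the mean-square nonlinearity of the gradient, with a constant that is optimal for every Hessian, noise covariance, $\lambda$ and $\mu$. The same constant gives a criterion for a stationary state to exist. For Gaussian noise, their matrix equation holds with an effective Hessian up to a remainder that we bound sharply on both sides. Finally, we determine when their theorem describes smooth strongly convex losses in the limit $\lambda/(1-\mu)\to0$. It does so for all such losses if and only if $\lambda=o\big((1-\mu)^{3/2}\big)$.

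## 1 Introduction

At a constant learning rate, the iterates of SGD settle into a distribution around a minimum. Liu, Ziyin and Ueda (2021, Theorem 2) computed the covariance of this distribution in discrete time and with momentum, and showed that the distribution is Gaussian when the noise is. Their theorem assumes that the loss is quadratic and that a stationary state exists.

In applications the theorem is used for losses that are only locally quadratic. The closest justification we know for momentum SGD lets $\lambda\to0$ with $\mu$ fixed (Lee, Zummo and Wu, 2026). This leaves out both finite learning rates and momentum close to one. We treat both regimes. Our contributions are the following.

- We bound the error of the quadratic theory for an arbitrary loss, with the optimal constant (Theorem 1). We deduce a sufficient condition for a stationary state to exist (Theorem 2).
- We prove a two-sided version of the covariance equation for an arbitrary loss. It yields a converse: under Gaussian noise, the equation is exact only for quadratic losses (Theorem 3).
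- We show that $\lambda=o\big((1-\mu)^{3/2}\big)$ is the exact range of validity of the quadratic theory at small learning rates (Theorem 4).

Sections 2 and 3 give the setting and earlier work. Section 4 contains the general theory and Section 5 its applications. All proofs are in Appendix A. Table 1 lists the results.

**Table 1.** Earlier results for momentum SGD and the results proved here.

| | Previous work | This work |
|---|---|---|
| Covariance at finite $\lambda$ | Quadratic loss (Liu et al.) | Any loss, optimal error bound |
| Gaussian law at finite $\lambda$ | Quadratic loss (Liu et al.) | Any loss, optimal KL bound |
| Existence, non-quadratic loss | Strongly convex, $\lambda\lesssim(1-\mu)^2$ (Lee et al.) | Integrability criterion without convexity |
| Gaussian limit as $\lambda\to0$ | Fixed $\mu$ (Lee et al.) | Exactly when $\lambda=o((1-\mu)^{3/2})$ |

## 2 Background

Let $L\in C^1(\mathbb R^D)$, $\lambda>0$ and $0\le\mu<1$. After elimination of the momentum variable, SGD reads
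$$w_{t+1}=(1+\mu)w_t-\mu w_{t-1}-\lambda g_t,\qquad g_t=\nabla L(w_t)+\eta_t. \tag{1}$$
Given the past, $g_t$ has a law $Q_{w_t}$ with mean $\nabla L(w_t)$. We assume that $w\mapsto Q_w$ is weakly continuous, which covers minibatch sampling with independent batches. *Gaussian noise* means $Q_w=\mathcal N(\nabla L(w),C)$. Throughout, $C$ is positive definite.

A *stationary state* is a stationary solution of (1) with $\mathbb E|w_t|^2<\infty$. We write $\pi$ for the law of $w=w_t$ and $\Sigma=\mathbb E[ww^\top]$. The origin may be placed anywhere. We use $|x|_B^2=x^*Bx$, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_1$ denote the operator, Frobenius and trace norms.

For a real matrix $K$, put $A=(1+\mu)I-\lambda K$. We call $K$ *stable* if all roots of $\det(z^2I-zA+\mu I)$ satisfy $|z|<1$. For symmetric $K$, this means $0\prec\lambda K\prec2(1+\mu)I$. Define
$$\mathcal L_K(\Sigma)=(1-\mu)\lambda(K\Sigma+\Sigma K^\top)-\frac{1+\mu^2}{1-\mu^2}\lambda^2K\Sigma K^\top+\frac{\mu\lambda^2}{1-\mu^2}\big(K^2\Sigma+\Sigma(K^\top)^2\big).$$
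The theorem of Liu et al. states that if $L=\frac12w^\top Kw$ and the noise has covariance $C$, then
$$\mathcal L_K(\Sigma)=\lambda^2C, \tag{2}$$
and that $\pi=\mathcal N(0,\Sigma)$ for Gaussian noise.

For stable $K$, equation (2) has a unique symmetric solution $\Sigma_K$ (Appendix A.1.1). We write $\gamma=\mathcal N(0,\Sigma_K)$. The *reference process* $(v_t)$ is the stationary solution of (1) with $Q_w=\mathcal N(Kw,C)$. Its marginal law is $\gamma$.

## 3 Related Works

**Quadratic losses.** Equation (2) was applied to state-dependent minibatch noise by Ziyin et al. (2022). Mean-square stability of the linearized dynamics is studied by Mulayoff and Michaeli (2024) without momentum and by Andreyev et al. (2026) with momentum.

**Non-quadratic losses.** Without momentum, small-step Gaussian limits and moment expansions are well developed (Pflug, 1986; Dieuleveut et al., 2020). Recent work gives rates (Wang et al., 2026; Seo, 2026) and treats several minima (Li and Wu, 2026). Lee et al. (2026) prove a Gaussian limit for the last iterate at fixed momentum. They need two noise moments, whereas our Theorem 4 needs four and concerns stationary states. Yaida (2019) and Itin (2026) derive exact stationary identities for general losses. The effective Hessian of Theorem 3 comes from statistical linearization (Caughey, 1963).

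**Entropy bounds.** For diffusions, a perturbation of the drift is known to control the perturbation of the invariant measure (Bogachev and Röckner, 1995; Wang, 2018; Vladimirov, 2023). The exponential integrability argument in Theorem 2 is adapted from this literature. Theorem 1(a) is a small-gain estimate in the sense of Zames (1966). Theorem 1(b) rests on Gaussian decoupling (Klein et al., 1982; Chen et al., 2015) and its entropic dual (Carlen and Cordero-Erausquin, 2009). Our extremal examples combine heavy-ball cycles (Goujaud et al., 2023) with losses whose fine oscillations act as noise (Kong and Tao, 2020).

## 4 Theory of Discrete-Time SGD in a General Loss

### 4.1 Error of the Quadratic Theory

Fix a stable $K$ and a covariance $C$. We measure the departure from the quadratic model by
$$r(w)=\nabla L(w)-Kw,\qquad \delta(w)=\mathrm{KL}\big(Q_w\,\|\,\mathcal N(Kw,C)\big).$$
For Gaussian noise, $\delta=\frac12|r|^2_{C^{-1}}$. Define
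$$G(\omega)=\lambda\big(e^{i\omega}I-A+\mu e^{-i\omega}I\big)^{-1},\qquad p=\max_\omega\big\|\Sigma_K^{-1/2}G(\omega)C^{1/2}\big\|^2.$$

**Theorem 1** (Stationary distribution in an arbitrary loss). *Every stationary state has the following properties.*

*(a) If $\mathbb E[\eta_t\eta_t^\top]=C$, then*
$$\Big\|\big(\Sigma_K^{-1/2}\Sigma\,\Sigma_K^{-1/2}\big)^{1/2}-I\Big\|_F^2\le p\;\mathbb E|r(w)|^2_{C^{-1}}.$$

*(b) For any noise,* $\ \mathrm{KL}(\pi\,\|\,\gamma)\le p\;\mathbb E\,\delta(w)$.

*For every $\lambda$, $\mu$, $C$ and stable $K$, the constant $p$ is optimal in both inequalities, even among smooth losses with Gaussian noise.*

Setting $r=0$ recovers both assertions of Liu et al. The matrices $K$ and $C$ need not commute. When they do, $p$ is elementary.

**Corollary 1.** *Let $K$ be symmetric and commute with $C$. Put $s=1-\frac{\lambda k}{1+\mu}$ and $s_\mu=\frac{4\mu}{(1+\mu)^2}$. Then $p$ is the maximum, over the eigenvalues $k$ of $K$, of*
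$$p(k)=\begin{cases}\dfrac{1-\mu}{1+\mu}\cdot\dfrac{1+|s|}{1-|s|},&|s|\ge s_\mu,\\[3mm] \dfrac{1+\mu}{1-\mu}\cdot\dfrac{1-s^2}{1-s^2/s_\mu},&|s|<s_\mu.\end{cases}$$

**Remark.** The proofs of the inequalities do not use that the drift is a gradient. They cover a matrix learning rate $\Lambda$ after replacing $(\lambda,g_t)$ by $(1,\Lambda g_t)$.

### 4.2 Sufficient Stability Condition

The next result removes the assumption that a stationary state exists. It also replaces the average over the unknown $\pi$ by a Gaussian integral.

**Theorem 2** (Existence and an explicit bound). *Suppose that $\Psi=\log\int e^{\alpha\delta}\,d\gamma<\infty$ for some $\alpha>p$. Then there is a stationary state with*
$$\mathrm{KL}(\pi\,\|\,\gamma)\le\frac{p\,\Psi}{\alpha-p}.$$
*For Gaussian noise it is unique, and the law of $w_t$ converges to $\pi$ in total variation from every initial point.*

For Gaussian noise, the hypothesis holds whenever $\limsup_{|w|\to\infty}p\,|r(w)|^2_{C^{-1}}/|w|^2_{\Sigma_K^{-1}}<1$.

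**Remark.** The threshold $p$ cannot be lowered in general. Take $D=1$, Gaussian noise, $L=0$, and a reference curvature with $s\ge s_\mu$. Then $\delta=w^2/(2p\Sigma_K)$, so $\Psi<\infty$ for every $\alpha<p$. No stationary state exists, because $w_t-\mu w_{t-1}$ is a random walk.

### 4.3 The Covariance Equation with an Effective Hessian

Theorem 1(a) bounds the covariance error to first order in $r$. For the best choice of $K$, the error in (2) is exactly of second order.

**Theorem 3** (Two-sided covariance equation). *Consider any stationary state with Gaussian noise, and place the origin at its mean. Then the effective Hessian*
$$K=\mathbb E[\nabla L(w)w^\top]\,\Sigma^{-1}$$
*is stable. Let $P=\operatorname{Cov}(v_{t+1}\mid v_t)$ for its reference process, and put*
$$\phi=\big\|I-\lambda^2P^{-1/2}CP^{-1/2}\big\|^{1/2},\qquad \mathcal E=P^{-1/2}\big(\mathcal L_K(\Sigma)-\lambda^2C\big)P^{-1/2}.$$
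*Then $\phi<1$ and*
$$\frac{1-\phi}{1+\phi}\,\lambda^2\,\mathbb E|r|^2_{P^{-1}}\ \le\ \operatorname{Tr}\mathcal E\ \le\ \|\mathcal E\|_1\ \le\ \frac{1+\phi}{1-\phi}\,\lambda^2\,\mathbb E|r|^2_{P^{-1}}.$$
*In particular, (2) holds with this $K$ if and only if $L$ is quadratic. If $K$ is symmetric and commutes with $C$, then $\phi=\mu$. For $D=1$, both constants are optimal for every $\lambda$ and $\mu$.*

**Remark.** For $D=1$, the theorem says that the quadratic formula is exact once $C$ is replaced by $C+\kappa\,\mathbb E r^2$, for some $\kappa\in\big[\frac{1-\mu}{1+\mu},\frac{1+\mu}{1-\mu}\big]$. Nonlinearity thus always acts as additional noise.

## 5 Applications

### 5.1 The Gaussian Limit at Large Momentum

Call a problem *regular* if it satisfies the following conditions.

- $L$ is minimized at $0$ and has a Lipschitz Hessian with $0\prec k_-I\preceq\nabla^2L\preceq k_+I$.
- $\mathbb E[|\eta_t|^4\mid w_t=w]\le c(1+|w|^4)$.
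- $C=\operatorname{Cov}(Q_0)$ is positive definite.

The noise may be discrete and state-dependent. We take $K=\nabla^2L(0)$. Stationary states exist once $\lambda/(1-\mu)$ is small (Lemma 5).

**Theorem 4** (The 3/2 threshold). *Let $(\lambda,\mu)$ vary along any sequence with $\lambda/(1-\mu)\to0$.*

*(a) Suppose that $\lambda/(1-\mu)^{3/2}\to0$. Then the stationary states of every regular problem satisfy*
$$\Sigma_K^{-1/2}\Sigma\,\Sigma_K^{-1/2}\to I,\qquad \Sigma_K^{-1/2}w\Rightarrow\mathcal N(0,I). \tag{3}$$
*For Gaussian noise, moreover,*
$$\mathrm{KL}(\pi\,\|\,\gamma)=O\Big(\frac{\lambda}{1-\mu}+\frac{\lambda^2}{(1-\mu)^3}\Big).$$

*(b) There is one regular problem, with $D=2$ and Gaussian noise, for which both limits in (3) fail whenever $\lambda/(1-\mu)^{3/2}\not\to0$.*

**Remark.** In (b) the fluctuations shrink to zero, and the quadratic approximation still predicts the wrong covariance. The cause is the classical 1:2 (Fermi) resonance. A cubic term transfers energy between two eigendirections at a rate of order $\lambda/\sqrt{1-\mu}$, while friction removes energy at rate $1-\mu$.

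### 5.2 The Smallest Possible Fluctuation

Under an upper bound on the curvature, no loss fluctuates less than the quadratic one, whether it is convex or not.

**Corollary 2.** *Let the noise be Gaussian with $C=\sigma^2I$. If $\nabla^2L\preceq kI$ and $0<\lambda k\le1+\mu$, every stationary state satisfies*
$$\operatorname{Tr}\operatorname{Cov}(w)\ge\frac{D\lambda\sigma^2}{(1-\mu)\,k\,\big(2-\frac{\lambda k}{1+\mu}\big)},$$
*with equality for $L=\frac k2|w|^2$. Without any curvature assumption, $\operatorname{Tr}\operatorname{Cov}(w)\ge D\lambda^2\sigma^2/(1-\mu^2)$.*

**Remark.** Gaussianity cannot be dropped when $\mu>0$. Let $D=1$, let $\lambda\eta_t$ be independent random signs, and fix $0<\theta<\min(\mu,\frac12)$. The stationary solution of $w_{t+1}=\theta w_t-\lambda\eta_t$ stays away from $0$ and satisfies $w_{t-1}=(w_t-\operatorname{sign}w_t)/\theta$. It therefore solves (1) for a smooth $L$. Its variance is $1/(1-\theta^2)<1/(1-\mu^2)$.

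## 6 Concluding Remark

We have shown that the finite-learning-rate theory for quadratic losses is the zero-error case of sharp inequalities that hold for all losses. At small learning rates, these inequalities give the exact range of momenta in which that theory can be used.

Some restrictions remain. The KL bounds are uninformative for discrete noise, to which only Theorems 1(a) and 4(a) apply. The losses that approach the optimal constants oscillate rapidly, so smaller constants may hold for convex losses. Theorem 4(b) shows that convexity does not improve the exponent $3/2$. We do not know the threshold for Hessians without resonances.

## References

- Andreyev, Ananthkumar, Walden, Poggio, Beneventano (2026). Momentum further constrains sharpness at the edge of stochastic stability. arXiv:2604.14108.
- Bogachev, Röckner (1995). Regularity of invariant measures on finite and infinite dimensional spaces and applications. *J. Funct. Anal.*
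- Carlen, Cordero-Erausquin (2009). Subadditivity of the entropy and its relation to Brascamp–Lieb type inequalities. *Geom. Funct. Anal.*
- Caughey (1963). Equivalent linearization techniques. *J. Acoust. Soc. Am.*
- Chen, Dafnis, Paouris (2015). Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. *Adv. Math.* arXiv:1306.2410.
- Dieuleveut, Durmus, Bach (2020). Bridging the gap between constant step size stochastic gradient descent and Markov chains. *Ann. Statist.*
- Ghadimi, Feyzmahdavian, Johansson (2015). Global convergence of the heavy-ball method for convex optimization. *ECC*.
- Goujaud, Taylor, Dieuleveut (2023). Provable non-accelerations of the heavy-ball method. Preprint.
- Itin (2026). Finite-step statistical mechanics of scale-invariant learning: spectral equations of state and curvature transport. arXiv:2610.38012.
- Klein, Landau, Shucker (1982). Decoupling inequalities for stationary Gaussian processes. *Ann. Probab.*
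- Kong, Tao (2020). Stochasticity of deterministic gradient descent: large learning rate for multiscale objective function. *NeurIPS*.
- Lee, Zummo, Wu (2026). A nonlinear time-series theory for constant-step SGD with momentum. arXiv:2610.16034.
- Li, Wu (2026). Moment-accurate Gaussian mixtures for constant-step stochastic approximation. arXiv:2610.05595.
- Liu, Ziyin, Ueda (2021). Noise and fluctuation of finite learning rate stochastic gradient descent. *ICML*. arXiv:2012.03636.
- Mulayoff, Michaeli (2024). Exact mean square linear stability analysis for SGD. *COLT*.
- Pflug (1986). Stochastic minimization with constant step-size: asymptotic laws. *SIAM J. Control Optim.*
- Seo (2026). Sharp stationary Gaussian approximation for constant-stepsize SGD. arXiv:2609.39144.
- Vladimirov (2023). Entropy bounds for invariant measure perturbations in stochastic systems with uncertain noise. arXiv:2305.12936.
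- Wang, F.-Y. (2018). Estimates for invariant probability measures of degenerate SPDEs with singular and path-dependent drifts. *Probab. Theory Relat. Fields*.
- Wang, Z., et al. (2026). Constant-stepsize stochastic approximation: finite-time convergence, Gaussian approximation, and tail bounds. arXiv:2602.13960.
- Yaida (2019). Fluctuation-dissipation relations for stochastic gradient descent. *ICLR*.
- Zames (1966). On the input-output stability of time-varying nonlinear feedback systems. *IEEE Trans. Automat. Control*.
- Ziyin, Liu, Mori, Ueda (2022). Strength of minibatch noise in SGD. *ICLR*.

## Appendix A Proofs

### A.1 Proofs in Section 4

We abbreviate $(w_{t-1},w_t,w_{t+1})$ by $(w_-,w,w_+)$ and write $x^{\otimes2}=xx^\top$. The laws of $(w_t,w_{t+1})$ and $(v_t,v_{t+1})$ are $\pi_2$ and $\gamma_2$.

#### A.1.1 Two Lemmas

**Lemma 1.** *Suppose a stationary state satisfies $\mathbb E[r(w)w^\top]=0$. Then $R=\mathbb E[w_+w^\top]$ satisfies $R+\mu R^\top=A\Sigma$. For any matrices with $M_++\mu M_-=A$,*
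$$\mathbb E(w_+-M_+w)^{\otimes2}-\mu^2\,\mathbb E(w_--M_-w)^{\otimes2}=\mathcal L_K(\Sigma).$$

*Proof.* The vector $e=w_++\mu w_--Aw=-\lambda(r+\eta)$ satisfies $\mathbb E[ew^\top]=0$. This is the first claim, and it gives $R=(A\Sigma-\mu\Sigma A^\top)/(1-\mu^2)$.

The left side of the identity is the symmetric part of $\mathbb E[e\,(w_+-\mu w_--(M_+-\mu M_-)w)^\top]$, so it does not depend on $M_\pm$. For $M_+=A$ and $M_-=0$ it equals
$$(1-\mu^2)\Sigma+A\Sigma A^\top-RA^\top-AR^\top=(1-\mu^2)\Sigma-\frac{1+\mu^2}{1-\mu^2}A\Sigma A^\top+\frac{\mu\,\big(A^2\Sigma+\Sigma(A^\top)^2\big)}{1-\mu^2}.$$
Substituting $A=(1+\mu)I-\lambda K$ gives $\mathcal L_K(\Sigma)$. ∎

For stable $K$ we have $G(\omega)=\sum_{j\ge1}G_je^{-ij\omega}$ with exponentially decaying $G_j$. The reference process has covariance $\sum_jG_jCG_j^\top$. This matrix solves (2), by Lemma 1 with $M_-=0$. Since $C\succ0$ is arbitrary, $\mathcal L_K$ is surjective on symmetric matrices, hence bijective. Thus $\Sigma_K=\sum_jG_jCG_j^\top$.

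**Lemma 2.** *Let $\mathbb G$ be the law of $(v_0,\dots,v_n)$. Any law $\mathbb P$ on $(\mathbb R^D)^{n+1}$ with marginals $\mathbb P_t$ satisfies*
$$\sum_{t=0}^n\mathrm{KL}(\mathbb P_t\|\gamma)\le p\,\mathrm{KL}(\mathbb P\|\mathbb G).$$

*Proof.* We use Theorem 1(i) of Chen, Dafnis and Paouris (2015). It states that if centered jointly Gaussian vectors $X_t$ have joint covariance at most $p\operatorname{diag}(\operatorname{Cov}X_t)$, then $\mathbb E\prod_th_t(X_t)\le\prod_t(\mathbb E\,h_t(X_t)^p)^{1/p}$ for all measurable $h_t\ge0$.

The covariance of $\mathbb G$ is block Toeplitz with symbol $G(\omega)CG(\omega)^*\preceq p\Sigma_K$, so that theorem applies. For bounded $f_t$, the Donsker–Varadhan inequality gives
$$\frac1p\sum_t\int f_t\,d\mathbb P_t\le\mathrm{KL}(\mathbb P\|\mathbb G)+\log\mathbb E\,e^{\sum_tf_t(v_t)/p}\le\mathrm{KL}(\mathbb P\|\mathbb G)+\frac1p\sum_t\log\int e^{f_t}d\gamma.$$
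Move the last sum to the left and take the supremum over each $f_t$. ∎

#### A.1.2 Proof of the Inequalities in Theorem 1

(a) Stability gives $w_t=\ell_t+u_t$, where
$$\ell_t=-\sum_{j\ge1}G_j\eta_{t-j},\qquad u_t=-\sum_{j\ge1}G_j\,r(w_{t-j}).$$
The sequence $r(w_t)$ is stationary and square integrable, so its spectral representation gives
$$\mathbb E|u_t|^2_{\Sigma_K^{-1}}\le p\,\mathbb E|r|^2_{C^{-1}}. \tag{4}$$
This step uses nothing about the covariance of the noise.

The $\eta_t$ are martingale differences, so the hypothesis of (a) gives $\mathbb E\ell_t^{\otimes2}=\Sigma_K$. Let $\beta_i$ be the eigenvalues of $\Sigma_K^{-1/2}\Sigma\Sigma_K^{-1/2}$. In an orthonormal eigenbasis, the $i$-th coordinates of $\Sigma_K^{-1/2}w_t$ and $\Sigma_K^{-1/2}\ell_t$ have $L^2$ norms $\sqrt{\beta_i}$ and $1$. By the triangle inequality, $\sum_i(\sqrt{\beta_i}-1)^2$ is at most the left side of (4).

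(b) Assume $\mathbb E\delta<\infty$. We first show that $\mathrm{KL}(\pi_2\|\gamma_2)<\infty$. Given $z=(w_{-1},w_0)$, let $\mathbb P_z$ and $\mathbb G_z$ be the laws of the next two iterates under the true and the reference dynamics. The chain rule gives $\mathbb E\,\mathrm{KL}(\mathbb P_z\|\mathbb G_z)=2\mathbb E\delta$. Both $\mathbb G_z$ and $\gamma_2$ are nondegenerate Gaussians, and $\log(d\mathbb G_z/d\gamma_2)$ is a quadratic polynomial in the four iterates, hence integrable. By convexity,
$$\mathrm{KL}(\pi_2\|\gamma_2)\le\mathbb E\,\mathrm{KL}(\mathbb P_z\|\gamma_2)<\infty.$$
Lemma 2 and the chain rule now give
$$(n+1)\,\mathrm{KL}(\pi\|\gamma)\le p\big[\mathrm{KL}(\pi_2\|\gamma_2)+(n-1)\mathbb E\delta\big].$$
Divide by $n$ and let $n\to\infty$. ∎

Optimality is proved in A.1.6.

#### A.1.3 Proof of Corollary 1

The reference process splits into independent scalar processes. One with noise variance $\sigma^2$ has lag-one correlation $s$ and variance $\lambda^2\sigma^2/[(1-\mu^2)(1-s^2)]$. With $x=\cos\omega$,
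$$\lambda^2|G(\omega)|^{-2}=(1+\mu)^2(x-s)^2+(1-\mu)^2(1-x^2).$$
If $|s|<s_\mu$, the minimum over $[-1,1]$ is attained at $x=s/s_\mu$ and equals $(1-\mu)^2(1-s^2/s_\mu)$. Otherwise it is attained at an endpoint and equals $(1+\mu)^2(1-|s|)^2$. Dividing $(1-\mu^2)(1-s^2)$ by this minimum gives $p(k)$. ∎

#### A.1.4 Proof of Theorem 2

Start from $(w_0,w_1)\sim\gamma_2$, and let $\mathbb P_t$ be the law of $w_t$. Put $S=\sum_{t=0}^n\mathbb E\delta(w_t)$. Lemma 2 with the chain rule, and the Donsker–Varadhan inequality, give respectively
$$\sum_{t=0}^n\mathrm{KL}(\mathbb P_t\|\gamma)\le pS,\qquad \alpha S\le\sum_{t=0}^n\mathrm{KL}(\mathbb P_t\|\gamma)+(n+1)\Psi.$$
If $\delta$ is bounded, it follows that $S\le(n+1)\Psi/(\alpha-p)$.

In general, replace $Q_w$ by $\mathcal N(Kw,C)$ on $\{\delta>N\}$. The modified chain obeys the same bound, and it can be coupled to agree with the original chain until $\delta(w_t)$ first exceeds $N$. Since $\delta$ is finite Lebesgue-almost everywhere, induction shows that every $w_t$ has a density and that $\delta(w_t)<\infty$ almost surely. Fatou's lemma as $N\to\infty$ gives the bound on $S$ for the original chain.

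By convexity, the Cesàro averages of the $\mathbb P_t$ have divergence at most $p\Psi/(\alpha-p)$ from $\gamma$. Hence the averaged laws of $(w_t,w_{t+1})$ are tight. The pair chain is Feller, so every limit point is invariant. Lower semicontinuity preserves the KL bound, which in turn implies a finite second moment.

For Gaussian noise, the two-step transition density of the pair chain is positive everywhere. Doob's theorem then gives uniqueness and convergence in total variation. ∎

#### A.1.5 Proof of the Inequalities in Theorem 3

For stable $K$, write the law of $v_{t\pm1}$ given $v_t$ as $\mathcal N(M_\pm v_t,P_\pm)$. Conditioning the recursion on $v_t$ gives
$$M_++\mu M_-=A,\qquad P_+=\mu^2P_-+\lambda^2C.$$
The key fact is that the backward regression of SGD is closer to the linear one than the forward regression is.

**Lemma 3.** *Consider a stationary state with Gaussian noise and any stable $K$. Put $n_\pm=\mathbb E[w_\pm\mid w]-M_\pm w$. Then $n_++\mu n_-=-\lambda r$, and*
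$$\mathbb E|n_-|^2_{P_-^{-1}}\le\mathbb E|n_+|^2_{P_+^{-1}}, \tag{5}$$
$$\mathbb En_+^{\otimes2}-\mu^2\mathbb En_-^{\otimes2}=\mathbb E(w_+-M_+w)^{\otimes2}-\mu^2\mathbb E(w_--M_-w)^{\otimes2}-\lambda^2C. \tag{6}$$

*Proof.* Conditioning (1) on $w$ gives the first claim. It also gives $\operatorname{Cov}(w_+|w)=\mu^2\operatorname{Cov}(w_-|w)+\lambda^2C$, which implies (6).

By A.1.2, $\mathrm{KL}(\pi_2\|\gamma_2)$ is finite. Apply the chain rule to it, conditioning once on the earlier iterate and once on the later one. For both signs,
$$\mathrm{KL}(\pi_2\|\gamma_2)-\mathrm{KL}(\pi\|\gamma)=\tfrac12\mathbb E|n_\pm|^2_{P_\pm^{-1}}+\mathbb E\,\mathrm{KL}\big(\rho^w_\pm\,\|\,\mathcal N(0,P_\pm)\big),$$
where $\rho_\pm^w$ is the conditional law of $w_\pm-\mathbb E[w_\pm|w]$ given $w$.

The channel $x\mapsto-\mu x+\mathcal N(0,\lambda^2C)$ sends $\rho_-^w$ to $\rho_+^w$, and it sends $\mathcal N(0,P_-)$ to $\mathcal N(0,P_+)$. By data processing, the last term is no larger for the plus sign than for the minus sign. This proves (5). ∎

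Now let $K$ be the effective Hessian, so that $\mathbb E[rw^\top]=0$.

*Stability.* Let $\xi^*A=a\xi^*$ with $\xi\ne0$. By Lemma 1, $a=c+\mu\bar c$, where $c=\xi^*R\xi/\xi^*\Sigma\xi$. Since $\xi^*w_+$ contains fresh noise, the Cauchy–Schwarz inequality is strict, and $|c|<1$.

Suppose that $z=\varrho e^{i\vartheta}$ with $\varrho\ge1$ solves $z^2-az+\mu=0$. Then $a=z+\mu/z$, so
$$c=\frac{\varrho+\mu/\varrho}{1+\mu}\cos\vartheta+i\,\frac{\varrho-\mu/\varrho}{1-\mu}\sin\vartheta.$$
Both fractions are at least one, which contradicts $|c|<1$. Hence $K$ is stable.

*The bounds.* We have $P=P_+$ and $0\preceq\mu^2P_-=P-\lambda^2C\prec P$. Hence $\phi<1$ and $\mu^2P_-\preceq\phi^2P$, which gives $\mu^2P^{-1}\preceq\phi^2P_-^{-1}$.

Put $x=P^{-1/2}n_+$ and $y=\mu P^{-1/2}n_-$, and let $\|\cdot\|_2$ be the $L^2$ norm. Lemmas 1 and 3 give
$$\|y\|_2\le\phi\|x\|_2,\qquad \|x+y\|_2^2=\lambda^2\mathbb E|r|^2_{P^{-1}},\qquad \mathcal E=\mathbb Ex^{\otimes2}-\mathbb Ey^{\otimes2}.$$
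Therefore
$$\operatorname{Tr}\mathcal E=\|x\|_2^2-\|y\|_2^2\ge\frac{1-\phi}{1+\phi}\big(\|x\|_2+\|y\|_2\big)^2\ge\frac{1-\phi}{1+\phi}\|x+y\|_2^2.$$
Also, $\mathcal E$ is the symmetric part of $\mathbb E[(x+y)(x-y)^\top]$, so
$$\|\mathcal E\|_1\le\|x+y\|_2\,\|x-y\|_2\le\frac{1+\phi}{1-\phi}\|x+y\|_2^2.$$

Since $\pi$ has a positive density and $r$ is continuous, $\mathcal E=0$ if and only if $r\equiv0$. In the commuting case the reference process consists of independent scalar Gaussian processes. These are reversible, so $P_+=P_-$ and $\phi=\mu$. ∎

#### A.1.6 Optimality of the Constants in Theorems 1 and 3

Call an $n$-periodic sequence $(x_j)$ in $\mathbb R^D$ *generic* if $x_l-x_k\ne\mu(x_j-x_i)$ for all $i,j$ and all $l\not\equiv k\pmod n$. Because $\mu<1$, each excluded relation is a nontrivial linear condition. Generic sequences are therefore dense.

**Lemma 4.** *For every generic sequence there is a smooth loss with the following property. SGD with Gaussian noise of covariance $\sigma^2C$ has a stationary state for every $\sigma>0$. As $\sigma\to0$, the law of $(w_-,w,w_+)$ converges, with all moments, to the uniform law on the triples $(x_{j-1},x_j,x_{j+1})$.*

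*Proof.* Write $\lambda L=\frac{1+\mu}2|w|^2-\Phi$ and $F=\nabla\Phi$. Then (1) becomes
$$w_{t+1}=F(w_t)-\mu w_{t-1}+e_t,$$
where we call $e_t=-\lambda\eta_t$ the kick. We build a trap that can be entered with tiny kicks but left only with a large one.

*Step 1: the trap.* Choose $\rho\in(0,1)$ with $|x_l-x_k-\mu(x_j-x_i)|>4\rho$ whenever $l\not\equiv k$. Let $B_j$ be the open ball of radius $\rho$ around $x_j$. Choose $\Phi_0\in C_c^\infty$ with $\nabla\Phi_0=x_{j+1}+\mu x_{j-1}$ on $B_j$.

We will have $F=\nabla\Phi_0$ on the balls. For $(w_{t-1},w_t)\in B_{j-1}\times B_j$, this gives
$$w_{t+1}-x_{j+1}=-\mu(w_{t-1}-x_{j-1})+e_t. \tag{7}$$
Leaving the trap $\mathcal T=\bigcup_jB_{j-1}\times B_j$ thus requires $|e_t|\ge(1-\mu)\rho$.

*Step 2: fine oscillations.* Put
$$b_0=\sup|\nabla\Phi_0|,\qquad R_0=\frac{b_0+1}{1-\mu}+\max_j|x_j|+2,\qquad M=4(b_0+2R_0).$$
Let $\psi$ be smooth, supported in $|y|\le\frac13$, and equal to $M|y|^2/2$ on $|y|\le\frac14$. For small $h>0$, set
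$$\Phi(w)=\Phi_0(w)+\sum_\zeta h\,\psi\big((w-\zeta)/h\big),$$
where $\zeta$ runs over the points of $h\mathbb Z^D$ at distance more than $h$ from all the balls. Then $|F|\le b_1$, with $b_1$ independent of $h$. Moreover, with a constant $c_D\ge1$ depending only on $D$:

- (i) Every point lies within $h$ of a point where $F=\nabla\Phi_0$.
- (ii) If $m$ lies outside the balls and $|f|\le2R_0$, some $w$ with $|w-m|\le c_Dh$ has $F(w)=f$.

Property (i) holds because the bumps are supported in disjoint balls of radius $h/3$. For (ii), take an admissible $\zeta$ within $O(h)$ of $m$. Then apply Brouwer's theorem to $w\mapsto\zeta+h(f-\nabla\Phi_0(w))/M$ on $|w-\zeta|\le h/4$.

*Step 3: entering the trap.* Put $R_1=b_1/(1-\mu)+1$ and $\mathcal K=\{|w_{-1}|,|w_0|\le R_1\}$. We claim that every state in $\mathcal K$ can be led into $\mathcal T$ by $N$ kicks of size at most $c_Dh$, with $N$ independent of $h$.

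First use (i) at every step, so that $|w_{t+1}|\le b_0+1+\mu|w_{t-1}|$ for $t\ge1$. After boundedly many steps, $|w_{t-1}|,|w_t|\le R_0$ and $|F(w_t)|\le b_0$.

Next apply no kick as long as the next point falls in a ball. This preserves those bounds. If three successive points fall in $B_i,B_j,B_l$, then $|x_l-x_{j+1}-\mu(x_{j-1}-x_i)|<2\rho$. Hence $l\equiv j+1$, and the state is in $\mathcal T$.

Otherwise, within three steps, the next unkicked point $m$ lies outside the balls, with $|m|\le b_0+\mu R_0\le R_0-1$. Fix $y\in\partial B_0$. By (ii), choose $w_{t+1}$ near $m$ with $F(w_{t+1})=y+\mu w_t$. Then choose $w_{t+2}$ near $y$ with $F(w_{t+2})=x_1+\mu w_{t+1}$. With no further kicks, $w_{t+3}=x_1$ and
$$|w_{t+4}-x_2|\le\mu(\rho+c_Dh)<\rho.$$
The state is now in $\mathcal T$. Padding with zero kicks proves the claim.

Since $\mathcal T$ is open and $\mathcal K$ is compact, a ball of kick sequences around the chosen one also works, with a radius that is uniform on $\mathcal K$. For $\sigma\le1$, the chain therefore passes from any state in $\mathcal K$ to $\mathcal T$ in $N$ steps with probability at least $c_he^{-c_2h^2/\sigma^2}$. Here $c_h>0$, and $c_2$ does not depend on $h$.

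*Step 4: concentration.* A stationary state exists by Theorem 2 with $\lambda K=(1+\mu)I$, since $r=-F/\lambda$ is bounded. It satisfies
$$w_t=\sum_{i\ge0}(-\mu)^i\big(F(w_{t-1-2i})+e_{t-1-2i}\big).$$
Hence all its moments are bounded as $\sigma\to0$. The probabilities of lying outside $\mathcal K$ and of leaving $\mathcal T$ within $N$ steps are both $O(e^{-c_1/\sigma^2})$, with $c_1>0$ independent of $h$.

Fix $h$ with $c_2h^2<c_1$. In stationarity, the $N$-step flows into and out of $\mathcal T$ are equal. Therefore
$$\pi_2(\mathcal K\setminus\mathcal T)\,c_he^{-c_2h^2/\sigma^2}=O(e^{-c_1/\sigma^2}),$$
and $\pi_2(\mathcal T)\to1$. Every weak limit is thus a stationary solution of the noiseless recursion in the closure of $\mathcal T$. By (7), it is the cycle with a uniform phase. ∎

The rescaling $w\to w/\sigma$, $L\to L(\sigma\,\cdot)/\sigma^2$ restores the noise covariance $C$. It does not change any of the ratios below.

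*Theorem 1.* On the cycle, $\lambda r(x_j)=-(x_{j+1}-Ax_j+\mu x_{j-1})$. As $\sigma\to0$, the left side of (a) divided by $\mathbb E|r|^2_{C^{-1}}$ tends to
$$\sum_j|x_j|^2_{\Sigma_K^{-1}}\Big/\sum_j|r(x_j)|^2_{C^{-1}}.$$
Take generic approximations of $x_j=\operatorname{Re}(e^{ij\omega}G(\omega)\xi)$, where $\xi\in\mathbb C^D$ and $e^{i\omega}\ne\pm1$ is a root of unity. The ratio approaches $|G(\omega)\xi|^2_{\Sigma_K^{-1}}/|\xi|^2_{C^{-1}}$, whose supremum is $p$.

The same examples work for (b). Indeed, the centered Gaussian maximizes entropy at given second moments, so
$$2\,\mathrm{KL}(\pi\|\gamma)\ge\sum_i(\beta_i-1-\log\beta_i)\ge\sum_i(\sqrt{\beta_i}-1)^2.$$

*Theorem 3.* Let $D=1$, and let $\rho_1,\rho_2$ be the autocorrelations of the cycle at lags one and two. By Lemmas 1 and 4, $A\to(1+\mu)\rho_1$ and
$$\frac{\mathcal L_K(\Sigma)-\lambda^2C}{\lambda^2\,\mathbb Er^2}\longrightarrow\frac{(1-\mu^2)(1-\rho_1^2)}{1+\mu^2+2\mu\rho_2-(1+\mu)^2\rho_1^2}.$$
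The sequence $1,0,-1,0,\dots$ has $(\rho_1,\rho_2)=(0,-1)$, for which the limit is $\frac{1+\mu}{1-\mu}$. For large even $n$, the sequence $(1+(-1)^j)\cos(2\pi j/n)$ has $\rho_1=0$ and $\rho_2\to1$, for which the limit tends to $\frac{1-\mu}{1+\mu}$. Generic approximations of these sequences complete the proof. ∎

### A.2 Proofs in Section 5

Put $\varepsilon=1-\mu$, $T=\lambda/\varepsilon$, $\tau=\min(T,\varepsilon)$ and $d_t=w_t-w_{t-1}$. Constants in $\lesssim$ do not depend on $\lambda$ or $\mu$.

#### A.2.1 Moment Bounds Uniform in the Momentum

**Lemma 5.** *Consider a regular problem and an integer $q\ge2$ such that $\mathbb E[|\eta|^{2q}\mid w]\le c_q(1+|w|^{2q})$. For small $T$ a stationary state exists, and every stationary state satisfies $\mathbb E|w|^{2q}\lesssim T^q$. If $\varepsilon\le T$, then also $\mathbb E|d|^{2q}\lesssim(\lambda T)^q$. The constants depend only on $k_\pm$, $q$ and $c_q$.*

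*Proof.* Normalize $L(0)=0$, write $a=\nabla L(w)$, and let primes denote the next step. We combine the energy with the auxiliary iterate $\hat w=w+\mu d/\varepsilon$ used by Ghadimi et al. (2015). Set
$$H=L(w)+\frac{|d|^2}{2\lambda},\qquad Z=|\hat w|^2+\frac{2T\mu}{\varepsilon}L(w-d).$$

Insert $a=(\mu d-d')/\lambda-\eta$ into $L(w')\le L(w)+a\cdot d'+\frac{k_+}2|d'|^2$, and use $2d\cdot d'\le|d|^2+|d'|^2$. For $Tk_+\le1$, this gives
$$H'\le H-\frac{\varepsilon}{2\lambda}|d|^2-\eta\cdot d'.$$
Next, $\hat w'=\hat w-T(a+\eta)$. Strong convexity gives $w\cdot a\ge k_-|w|^2$ and $d\cdot a\ge L(w)-L(w-d)$. Hence
$$Z'\le Z-2Tk_-|w|^2-2T\hat w\cdot\eta+T^2|a+\eta|^2.$$

Put $V=H/\varepsilon+Z/T$ and $N=|w|^2+|d|^2/\lambda$. For small $T$ and some $c>0$,
$$V'\le V-cN-b\cdot\eta+3T|\eta|^2,\qquad b=\mu d/\varepsilon-Ta+2\hat w.$$
The definitions give $\tau V\lesssim N\lesssim\varepsilon V$ and $|\hat w|^2+|d|^2/\varepsilon^2\lesssim TV$. It follows that $|w|^2\lesssim\tau V$ and $|b|^2\lesssim TV$.

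Thus $U=\tau V/T$ satisfies $|w|^2\lesssim TU$ and, for some $c\in(0,1)$,
$$0\le U'\le(1-c\tau)U+\Delta,\qquad \Delta=\xi+3\tau|\eta|^2.$$
Here $\xi=-\tau b\cdot\eta/T$ is conditionally centered, with $|\xi|\lesssim\sqrt{\tau U}\,|\eta|$. Conditionally on the current state, we therefore have
$$|\mathbb E\Delta^j|\lesssim\tau(1+TU)(1+U)^{j-1},\qquad1\le j\le q.$$
The binomial formula gives, for small $T$,
$$\mathbb E[U'^q\mid w,d]\le(1-c\tau)U^q+O\big(\tau(1+TU)(1+U)^{q-1}\big)\le(1-\tfrac c2\tau)U^q+O(\tau).$$
The chain is Feller and $U$ is coercive. This drift inequality therefore yields an invariant law, and $\mathbb EU^q\lesssim1$ under every invariant law. The two bounds follow from $|w|^2\lesssim TU$ and $N\lesssim(\varepsilon/\tau)TU$. ∎

#### A.2.2 Proof of Theorem 4(a)

The matrix $\Sigma_K$ is monotone in $C$. So $p$ is at most the condition number of $C$ times its value for $C=I$. For small $\lambda$, Corollary 1 gives $p(k)\le\max\{2/(Tk),4/\varepsilon\}$.

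The Hessian is Lipschitz, so $\mathbb E|r|^2\lesssim\mathbb E|w|^4\lesssim T^2$ by Lemma 5. Hence
$$p\,\mathbb E|r|^2_{C^{-1}}\lesssim T+\frac{T^2}{\varepsilon}=\frac{\lambda}{1-\mu}+\frac{\lambda^2}{(1-\mu)^3}\longrightarrow0.$$
Theorem 1(b) now gives the KL bound. By (4), $\Sigma_K^{-1/2}u_t\to0$ in $L^2$.

It remains to treat $\Sigma_K^{-1/2}\ell_t=-\sum_jB_j\eta_{t-j}$, where $B_j=\Sigma_K^{-1/2}G_j$. We have $\sum_jB_jCB_j^\top=I$, and so $\sum_j\|B_j\|^2\lesssim1$.

The covariance $C(w)$ of $Q_w$ is continuous, by weak continuity and the fourth moment bound. It grows at most quadratically. Thus $\mathbb E\|C(w)-C\|\to0$, and the conditional covariance $\sum_jB_jC(w_{t-j})B_j^\top$ tends to $I$ in $L^1$. This proves the first limit in (3).

For the second limit, let $a_j$ be the eigenvalue of $G_j$ in one eigendirection of $K$, with $a_0=0$. Since $\sum_ia_ia_{i-1}=s\sum_ia_i^2$, the Cauchy–Schwarz inequality gives
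$$a_j^2=\sum_{i\le j}(a_i-a_{i-1})(a_i+a_{i-1})\le2\sqrt{1-s^2}\,\sum_ia_i^2.$$
Comparing $C$ with a multiple of $I$, we obtain $\max_j\|B_j\|^2\lesssim\sqrt\lambda$. Therefore $\sum_j\mathbb E|B_j\eta_{t-j}|^4\to0$. The martingale central limit theorem under Lyapunov's condition, applied after discarding a tail that is negligible in $L^2$, completes the proof. ∎

#### A.2.3 Proof of Theorem 4(b)

In this proof the subscripts $1,2$ denote coordinates. Let $\chi\in C_c^\infty$ equal one near the origin, and take
$$L(w)=\tfrac12w_1^2+2w_2^2+\kappa\,\chi(w)\,w_1^2w_2,\qquad C=\operatorname{diag}(2,2\theta).$$
Fix $\kappa>0$ small enough that $L$ is strongly convex. We choose $\theta\in(0,1]$ at the end. Here $K=\operatorname{diag}(1,4)$ and $\Sigma_K/T\to\operatorname{diag}(1,\theta/4)$.

By Lemma 5 and uniform integrability, the second limit in (3) implies the first. Suppose, for a contradiction, that the first holds along a subsequence on which $\lambda/\varepsilon^{3/2}$ is bounded away from zero. On this subsequence $\sqrt\varepsilon=O(T)$, so $\varepsilon\to0$ and eventually $\varepsilon\le T$.

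*Step 1: limiting balance equations.* Put
$$x=\frac w{\sqrt T},\qquad y=\frac d{\sqrt{\lambda T}},\qquad h=\sqrt\lambda,\qquad\nu=\kappa h\sqrt T.$$
By Lemma 5, each moment of $(x,y)$ is eventually bounded by a constant that depends neither on $\theta$ nor on the sequence. Pass to a further subsequence on which $(x,y)$ converges in law with all moments and $\varepsilon/\nu=\varepsilon^{3/2}/(\kappa\lambda)\to\beta\in[0,\infty)$. Write $\langle\cdot\rangle$ for the limiting expectation.

The recursion reads
$$y'=y-\varepsilon y-hKx-\nu\nabla(x_1^2x_2)-\sqrt\varepsilon\,\eta+O(hT|x|^3),\qquad x'=x+hy'.$$
For a polynomial $f$, stationarity and Taylor's formula give
$$0=h\,\mathbb E\mathcal Af+\nu\,\mathbb E\mathcal Bf+\varepsilon\,\mathbb E\mathcal Df+O\big(hT+h\sqrt\varepsilon+\varepsilon^{3/2}\big),$$
where
$$\mathcal A=y\cdot\nabla_x-Kx\cdot\nabla_y,\qquad\mathcal B=-2x_1x_2\,\partial_{y_1}-x_1^2\,\partial_{y_2},\qquad\mathcal D=-y\cdot\nabla_y+\partial_{y_1}^2+\theta\,\partial_{y_2}^2.$$
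Since $h=\sqrt{T\varepsilon}$ and $\varepsilon=O(\nu)$, the remainder is $o(\nu)$. Also $\nu=o(h)$. Dividing by $h$, and by $\nu$ when $\mathcal Af=0$, we obtain
$$\langle\mathcal Af\rangle=0\ \text{ for all }f,\qquad\langle\mathcal Bf\rangle+\beta\langle\mathcal Df\rangle=0\ \text{ if }\mathcal Af=0. \tag{8}$$

*Step 2: the resonance.* Put $z_1=x_1+iy_1$ and $z_2=2x_2+iy_2$. Then $\mathcal Az_1=-iz_1$ and $\mathcal Az_2=-2iz_2$. By (8),
$$\langle z_1^a\bar z_1^bz_2^c\bar z_2^e\rangle=0\quad\text{unless}\quad a-b+2(c-e)=0.$$
We use this rule in each evaluation below. The assumed covariance limit gives
$$\langle|z_1|^2\rangle=2,\qquad\langle|z_2|^2\rangle=2\theta,\qquad\langle y_2^2\rangle=\theta.$$

First take $f=|z_2|^2/2$. Then $\mathcal Af=0$, and
$$\langle\mathcal Df\rangle=\theta-\langle y_2^2\rangle=0,\qquad\langle\mathcal Bf\rangle=-\langle x_1^2y_2\rangle=\tfrac14\operatorname{Im}\langle z_1^2\bar z_2\rangle.$$
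So (8) gives $\operatorname{Im}\langle z_1^2\bar z_2\rangle=0$.

Next take $f=z_1^2\bar z_2$. Then $\mathcal Af=0$, $\langle\mathcal Df\rangle=-\frac32\langle f\rangle$, and
$$\langle\mathcal Bf\rangle=i\,\big\langle x_1^2z_1^2-4x_1x_2z_1\bar z_2\big\rangle=\tfrac i4\big(\langle|z_1|^4\rangle-2\langle|z_1|^2|z_2|^2\rangle\big).$$
Since $\langle f\rangle$ is real, the imaginary part of (8) shows that the last bracket vanishes. By the Cauchy–Schwarz inequality,
$$4=\langle|z_1|^2\rangle^2\le\langle|z_1|^4\rangle=2\langle|z_1|^2|z_2|^2\rangle\le2\sqrt{2\theta}\,\langle|z_1|^4|z_2|^2\rangle^{1/2}\le c\sqrt\theta.$$
The constant $c$ depends neither on $\theta$ nor on the sequence. Any fixed $\theta<\min(1,16/c^2)$ gives a contradiction. ∎

#### A.2.4 Proof of Corollary 2

Place the origin at the mean, and apply Lemma 3 with $K=kI$. Then $M_\pm=sI$ with $s\in[0,1)$, and $P_+=P_-$ is a multiple of $I$. By (5), the left side of (6) has nonnegative trace. With $R=\mathbb E[w_+w^\top]$, this gives
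$$(1-\mu^2)\big[(1+s^2)\operatorname{Tr}\Sigma-2s\operatorname{Tr}R\big]\ge D\lambda^2\sigma^2.$$
No curvature bound has been used so far, and the choice $s=0$ proves the second claim.

If $\nabla^2L\preceq kI$, then
$$\mathbb E[w\cdot\nabla L(w)]=\mathbb E\big[w\cdot(\nabla L(w)-\nabla L(0))\big]\le k\operatorname{Tr}\Sigma.$$
Taking the inner product of (1) with $w_t$ and averaging then gives $\operatorname{Tr}R\ge s\operatorname{Tr}\Sigma$. Hence $(1-\mu^2)(1-s^2)\operatorname{Tr}\Sigma\ge D\lambda^2\sigma^2$, which is the first claim. Equality for the quadratic loss follows from (2). ∎
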